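# Global Solution of Robust SINR-Constrained MISO Precoding with Ellipsoidal Errors by a Single Interior-Point Run

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station with $M$ antennas serves $K$ single-antenna users, and each channel is known only to lie in a complex ellipsoid. Minimizing the total power under worst-case signal-to-interference-plus-noise ratio (SINR) targets is then a non-convex problem. Vučić and Boche solved a convex restriction of it by the ellipsoid method, and gave a conservative semidefinite program (SDP) for that restriction. We prove that their SDP and the restriction are equivalent. Our main result concerns the unrestricted problem. Given a power cap $\bar P$ and an accuracy $\eta$, one path-following run either returns a feasible precoder whose power is within a factor $1+\eta$ of the global minimum, or correctly reports that the minimum exceeds $\bar P$. It takes $O(\sqrt{K(M+K)}\,\log(2KM\kappa/\eta))$ Newton steps, where $\kappa$ is a signal-to-noise bound at power $\bar P$. No condition on the error sizes, targets or channel conditioning is needed. In exact arithmetic, with eigenvalue decompositions charged cubic cost, the operation count matches the standard bound for the conservative SDP, apart from the argument of the logarithm.**

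***Index Terms*—Multiuser MISO systems, worst-case robustness, non-convex optimization, interior-point methods, indefinite inner products.**

## I. Introduction

An antenna array allows a base station (BS) to serve several users at once, provided that it knows their channels well enough to control the interference. With exact channel state information (CSI), the least power that meets given SINR targets is found by convex optimization [2], [3]. The reason is a symmetry. The phase of each beamformer is free, so the useful signal can be made real, and the SINR constraint becomes a second-order cone constraint.

Estimation and quantization leave the BS with a set of possible channels for each user. One phase cannot make the useful signal real on a whole set, so this argument breaks down. Existing designs therefore restrict or relax the robust problem.

This paper treats the robust problem itself. We use the same symmetry, but choose the phase normalization anew at every iterate. Under a suitable choice, a logarithmic barrier for the non-convex feasible set obeys, with absolute constants, the local estimates on which interior-point methods rest.

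### A. Related Work and Contributions

A conic restriction was posed in [4]. Vučić and Boche [1, Thm. 3] solved it by the ellipsoid method. They also showed that an SDP with mean square error (MSE) constraints yields feasible points of it [1, Thms. 2 and 4]; see [5] for parallel work. They observed that the two methods performed equally in simulations, and left the unrestricted problem open. An exact SDP for a restriction of this kind was later obtained from Lorentz-positive maps [6]. A scheme alternating between design and worst-case analysis appears in [7].

The semidefinite relaxation of [8] solves the unrestricted problem when its solution has rank one. This is guaranteed for small errors [9], under a uniqueness hypothesis [10], or under a joint condition on the errors and the channel conditioning [11]. Solutions of higher rank do occur [11, Table 1]. We know of no published algorithm with a polynomial iteration bound for all instances.

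For complex ellipsoidal uncertainty, our contributions are the following:

- The MSE design of [1] has exactly the same feasible precoders as the conic restriction (Theorem 1). Both can be infeasible when the SINR problem is feasible.
- The unrestricted problem is solved globally, to any relative accuracy, by one path-following run (Theorem 2). The data, the power cap and the accuracy enter the iteration count only through a logarithm. No feasible starting point is required.
- Each iteration consists of eigenvalue computations and one linear system. In exact arithmetic, the total cost has the same polynomial order as the bound in [1] for the conservative SDP.

The outer scheme is the short-step method of Nesterov and Nemirovskii [12]. Its extension to manifolds [13] assumes geodesic convexity, while bounds for general non-convex constraints [14] concern approximate stationary points. We also use a singular value decomposition for indefinite inner products, of a type known from [15], [16]. The new ingredients are the phase condition (15), the estimates of Lemma 2, and their use to obtain a global bound.

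### B. Notation

Channels are row vectors and $j$ is the imaginary unit. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The relation $\succ$ refers to positive definiteness. Throughout, $n=M+K\ge2$, matrices of order $n+1$ are indexed by $0,\dots,n$, and $J=\mathrm{diag}(1,-1,\dots,-1)$ has that order. A matrix $U$ is *$J$-unitary* if $UJU^*=J$.

### C. Outline of the Paper

Section II states the problem. Section III treats the MSE design, and Section IV presents the global algorithm. Section V compares the costs and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

The BS sends independent unit-power symbols through a precoder $G=[g_1\ \cdots\ g_K]\in\mathbb C^{M\times K}$. If user $k$ has channel $h$ and noise variance $\sigma_k^2>0$, then

$$\mathrm{SINR}_k(G,h)=\frac{|hg_k|^2}{\sigma_k^2(1+I_k(h))},\qquad I_k(h)=\frac1{\sigma_k^2}\sum_{l\ne k}|hg_l|^2. \tag{1}$$

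The BS knows only that $h$ belongs to

$$\mathcal H_k=\{\hat h_k+uE_k:\ u\in\mathbb C^{1\times M},\ \|u\|\le1\}. \tag{2}$$

The matrix $E_k\in\mathbb C^{M\times M}$ is arbitrary and may be singular. The ball model of [1] is $E_k=\varepsilon_kI$. For targets $\gamma_k>0$, the problem of interest, which for balls is [1, (20)], reads

$$P_{\rm opt}=\min_G\ \|G\|_F^2\quad\text{s.t.}\quad \mathrm{SINR}_k(G,h)\ge\gamma_k,\quad\forall h\in\mathcal H_k,\ \forall k. \tag{3}$$

We set $P_{\rm opt}=\infty$ if (3) is infeasible. We assume $\hat h_k\ne0$, which is necessary for feasibility.

## III. Exactness of the MSE-Constrained Design

With $c=1+1/\gamma_k$, the restriction [1, (22)] imposes

$$\big\|[\,hG\ \ \sigma_k\,]\big\|\le\sqrt c\;\Re\{hg_k\},\quad\forall h\in\mathcal H_k. \tag{4}$$

The MSE design asks for a receiver gain $f_k>0$ with

$$\|hG-f_ke_k^*\|^2+\sigma_k^2\le\frac{f_k^2}{1+\gamma_k},\quad\forall h\in\mathcal H_k, \tag{5}$$

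where $e_k$ is the $k$th standard basis vector. That (5) implies (4) is [1, Thm. 4]. The converse also holds.

*Theorem 1:* Under the model (2), $G$ satisfies (4) if and only if it satisfies (5) for some $f_k>0$.

*Proof:* For $h=\hat h_k+uE_k$, put $x(u)=\Re\{hg_k\}$ and $y(u)=\|hG\|^2+\sigma_k^2$. Condition (5) reads

$$y(u)\le2f_kx(u)-f_k^2/c,\quad\forall\,\|u\|\le1. \tag{6}$$

This forces $x(u)>0$, and its right side is at most $c\,x(u)^2$. Hence (5) implies (4).

For the converse, we show that $\mathcal S=\{(x(u),y):\|u\|\le1,\ y\le y(u)\}$ is convex. This is an instance of the hidden convexity of complex problems with two quadratic constraints [17], and it has a short direct proof.

The complex line through two distinct points of the unit ball meets the ball in a disc, which we parametrize affinely by $|\zeta|\le\varrho$. On this disc $x$ is real-affine, and $y$ is a nonnegative multiple of $|\zeta|^2$ plus a real-affine function. Replacing $|\zeta|^2$ by $\varrho^2$ gives a real-affine function $\tilde y\ge y$, with equality on the circle. Through a convex combination $\zeta_0$ of the two points, draw a chord on which $x$ is constant. At one of its endpoints, $y=\tilde y\ge\tilde y(\zeta_0)$. Since $\tilde y(\zeta_0)$ is at least the corresponding convex combination of the two values of $y$, the set $\mathcal S$ is convex.

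Under (4), $\mathcal S$ misses the open convex set $\{(x,y):y>cx^2\}$, and a line separating the two cannot be vertical. So there are $f_k,d\in\mathbb R$ with $y\le2f_kx+d$ on $\mathcal S$ and $2f_kx+d\le cx^2$ for all $x$. Taking $x=f_k/c$ gives $d\le-f_k^2/c$, which proves (6). Finally, $f_k>0$ because $x(u)>0$ and $y(u)>0$. ∎

For balls, the linear matrix inequality of order $M+K+2$ in [1, Thm. 2] is therefore an exact description of (4), and the ellipsoid method is not needed.

The restriction itself can fail completely. Take $M=K=1$, $\hat h_1=1$, $E_1=1/2$ and $\gamma_1=3$. Then $P_{\rm opt}=12\sigma_1^2$. However, $\arg h$ ranges over $[-\pi/6,\pi/6]$, so for every $g_1$ some channel has $\Re\{hg_1\}\le\frac{\sqrt3}2|hg_1|$, and (4) is infeasible.

## IV. Global Optimization with SINR Constraints

### A. The Barrier

To obtain a starting point, we give user $k$ an auxiliary signal $z_k\in\mathbb C$, which a penalty will later make negligible. Let $\mathcal X$ be the set of pairs $X=(G,z)$, with $z=[z_1\ \cdots\ z_K]$, such that

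$$\left|\frac{hg_k}{\sigma_k\sqrt{\gamma_k}}+z_k\right|^2>1+I_k(h),\quad\forall h\in\mathcal H_k,\ \forall k. \tag{7}$$

Let $G_{-k}$ be $G$ without its $k$th column. Define $F_k(X)$ by padding

$$\begin{bmatrix}\dfrac{\hat h_kg_k}{\sigma_k\sqrt{\gamma_k}}+z_k&\dfrac{\hat h_kG_{-k}}{\sigma_k}&1\\[3mm] \dfrac{E_kg_k}{\sigma_k\sqrt{\gamma_k}}&\dfrac{E_kG_{-k}}{\sigma_k}&0\end{bmatrix} \tag{8}$$

with zero rows and columns to order $n+1$.

We use the strict $\mathcal S$-lemma [18]: a Hermitian $C$ satisfies $vCv^*>0$ for all $v\ne0$ with $vJv^*\ge0$ if and only if $C\succ\lambda J$ for some $\lambda\ge0$. Every such $v$ is a multiple of a vector $[1\ u\ u']$ with $\|u\|\le1$, and $u'$ meets only zero rows of $F_k$. Hence the $k$th condition in (7) holds if and only if

$$Q_k=F_k(X)JF_k(X)^*-\lambda_kJ\succ0 \tag{9}$$

for some $\lambda_k$. The last and first diagonal entries of $Q_k$ give $0<\lambda_k<|(F_k)_{00}|^2$.

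Let $\mathcal D$ be the open set of points $p=(X,\lambda_1,\dots,\lambda_K)$ satisfying (9) for all $k$. For weights $\alpha,\beta>0$, define

$$\Psi=\Pi+\Phi,\qquad\Pi(X)=\alpha\|G\|_F^2+\beta\|z\|^2,\qquad\Phi(p)=-\sum_k\log\det Q_k. \tag{10}$$

For fixed $X\in\mathcal X$, each $\lambda_k$ ranges over a bounded interval. On it, $\Phi$ is strictly convex and tends to infinity at both ends. We call $p$ *centered* if every $\lambda_k$ is the minimizer.

### B. The Newton Step

Consider one user at a centered point, and omit the index $k$.

*Lemma 1:* There are $J$-unitary matrices $U,V$ such that

$$F=\sqrt\lambda\,U\Sigma V,\qquad\Sigma=\mathrm{diag}(s_0,\dots,s_n),\qquad s_0>1>s_1\ge\dots\ge s_n\ge0. \tag{11}$$

The numbers $q_i=|1-s_i^2|$ satisfy

$$\frac1{q_0}=\sum_{i=1}^n\frac1{q_i}. \tag{12}$$

*Proof:* As $Q\succ0$, some invertible $W$ makes both $WQW^*$ and $WJW^*$ diagonal. By the law of inertia we can arrange $WJW^*=J$. The rows $\phi_i$ of $\lambda^{-1/2}WF$ are then $J$-orthogonal, and $\phi_iJ\phi_i^*>J_{ii}$. In particular, $\phi_0J\phi_0^*=s_0^2>1$.

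The form $J$ is negative definite on the $J$-orthogonal complement of $\phi_0$. So for $i\ge1$ we have $\phi_iJ\phi_i^*=-s_i^2\in(-1,0]$, and $s_i=0$ only if $\phi_i=0$. Order the rows, normalize the nonzero ones, and complete them to a $J$-unitary $V$. With $U=W^{-1}$ this gives (11). Equation (12) is the centering condition $\mathrm{Tr}\{Q^{-1}J\}=0$. ∎

At each centered point, fix any such decomposition. Put $w=q_0/q_1\in(0,1)$ and $R=\mathrm{diag}(q_0,\dots,q_n)^{-1/2}$, and define the complex-linear functional

$$L(F')=(U^{-1}F'V^{-1})_{00}+w\,(U^{-1}F'V^{-1})_{11}. \tag{13}$$

Write a change of $F$ as $\sqrt\lambda\,UDV$, and let $\tau\in\mathbb R$ be a relative change of $\sqrt\lambda$. Set

$$A=R(DJ\Sigma+\Sigma JD^*-2\tau J)R,\qquad N=\|A\|_F^2-2\,\mathrm{Tr}\{RDJD^*R\}. \tag{14}$$

The quadratic form $N$ is the Hessian of this user's barrier in these coordinates, and it is indefinite. We admit only those changes that keep $L$ real:

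$$\Im\{D_{00}+wD_{11}\}=0. \tag{15}$$

*Lemma 2:* There is a real quadratic form $m(D)$ such that, for every $D$ satisfying (15) and every $\tau\in\mathbb R$, the matrix $B=R\big(DJD^*-(\tau^2+m(D))J\big)R$ and the quantities (14) satisfy

$$n\tau^2\le N,\qquad\|A\|_F^2\le2N,\qquad\|B\|_F\le12N. \tag{16}$$

*Proof:* See Appendix A. ∎

Now consider all users. A *direction* at a centered point $p$ is a tuple $\xi=(\Delta X,\tau_1,\dots,\tau_K)$, with $\Delta X=(\Delta G,\Delta z)$, for which every

$$D_k=\lambda_k^{-1/2}U_k^{-1}\big(F_k(X+\Delta X)-F_k(X)\big)V_k^{-1}$$

satisfies (15). These are $K$ real linear equations, one for each free phase. On the space of directions, define

$$\ell(\xi)=2\alpha\Re\,\mathrm{Tr}\{G^*\Delta G\}+2\beta\Re\{\Delta z\,z^*\}-\sum_k\mathrm{Tr}A_k,\qquad\|\xi\|_p^2=2\Pi(\Delta X)+\sum_kN_k. \tag{17}$$

By (16), $\|\cdot\|_p$ is a Euclidean norm. A *Newton step* minimizes $\ell(\xi)+\frac12\|\xi\|_p^2$ over all directions, replaces $X$ by $X+\Delta X$, and centers the $\lambda_k$ again.

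### C. The Algorithm

For a power cap $\bar P>0$ and an accuracy $\eta\in(0,1]$, let

$$\begin{gathered}\Gamma=\max_k\frac{(\|\hat h_k\|+\|E_k\|)^2}{\sigma_k^2\min\{1,\gamma_k\}},\qquad\kappa=1+\Gamma\bar P,\qquad\Lambda=\frac{128\kappa^2}{\Gamma\eta^2},\\ \nu=2K(n+1),\qquad r=\frac1{2000},\qquad\theta=\frac r{20\sqrt\nu}.\end{gathered} \tag{18}$$

**Algorithm 1** Path following for the robust SINR-constrained precoder.

1. Set $G=0$, $z_k=\sqrt{n+2}$, $\lambda_k=n$, $\alpha=512\nu\Gamma/r^2$ and $\beta=1$.
2. While $\alpha>1/\Lambda$: replace $\alpha$ by $\max\{\alpha/(1+\theta),1/\Lambda\}$ and take one Newton step.
3. While $\alpha<12\nu\Gamma/\eta$: multiply $\alpha$ and $\beta$ by $1+\theta$ and take one Newton step.
4. If $\|G\|_F^2+\Lambda\|z\|^2>\bar P+\eta/(4\Gamma)$, report "$P_{\rm opt}>\bar P$". Otherwise return $\hat G=G/\sqrt{1-\eta/4}$.

The main result of the paper is the following.

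*Theorem 2:* For every instance of (3) with uncertainty sets (2), every $\bar P>0$ and every $\eta\in(0,1]$, Algorithm 1, executed in exact arithmetic, is well defined and stops after

$$O\!\left(\sqrt{K(M+K)}\;\log\frac{2KM\kappa}\eta\right) \tag{19}$$

Newton steps, with an absolute implied constant. If it reports $P_{\rm opt}>\bar P$, the report is correct. Otherwise $\hat G$ satisfies all constraints of (3), and

$$\|\hat G\|_F^2\le(1+\eta)P_{\rm opt}.$$

*Proof:* See Appendix B. ∎

For a feasible instance, the cap need not be known. Run the algorithm with $\kappa=(\nu/\eta)^{2^i}$, $i=0,1,\dots$, until it returns a precoder. The iteration bounds grow geometrically, so their sum is of order (19) with $\kappa=1+\Gamma P_{\rm opt}$.

## V. Notes on Computational Complexity

We count exact real operations and charge $O(n^3)$ for an eigenvalue decomposition of order $n+1$.

The centered $\lambda_k$ is the largest root of the derivative of the characteristic polynomial of $F_kJF_k^*J$, so it is found from eigenvalue problems. The proof of Lemma 1 then constructs $U_k,\Sigma_k,V_k$. This costs $O(Kn^3)$ for all users.

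Each $N_k$ is a sum of $O(n^2)$ squares of linear forms in $O(MK)$ real unknowns (Appendix A). Assembling the Newton system thus takes $O(M^2K^3n^2)$ operations, and solving it takes $O(M^3K^3)$. The total for Algorithm 1 is

$$O\!\left(M^2K^{3.5}(M+K)^{2.5}\,\log\frac{2KM\kappa}\eta\right).$$

The conservative SDP of [1] has $2MK+2K$ unknowns and $K$ real blocks of order $2(M+K+2)$. Inserting these values in the bound [1, (48)] gives the same factor $M^2K^{3.5}(M+K)^{2.5}$.

This is a comparison of worst-case bounds. The constants in (18) are chosen for the proof, and we make no claim about practical running times or rounding errors.

## VI. Conclusion

Under complex ellipsoidal uncertainty, the MSE design of [1] solves the conic restriction exactly. The restriction can also be dropped: one interior-point run, with the same polynomial order of cost in exact arithmetic, solves the original SINR problem globally to any prescribed accuracy. Both proofs use the complex ellipsoidal shape of the uncertainty sets, and they do not cover boxes.

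## Appendix A: Proof of Lemma 2

Write $a=s_0$ and $D_{ii}=x_i+jy_i$. For $i\ge1$, write $b_i=D_{0i}$ and $c_i=D_{i0}$. Put $\rho=\sum_{i\ge2}1/q_i$. From (12), $n\ge2$ and $q_1\le\dots\le q_n\le1$, we have

$$q_0\le\tfrac12,\qquad\rho\ge1,\qquad1-w=q_0\rho,\qquad q_i\ge2q_0\ \ (i\ge2).$$

*1) $N$ as a sum of squares.* For $0\le i\le n$, let $t_i^\pm=(\tau\pm x_i)/(1\pm s_i)$. Then $A_{ii}=t_i^++t_i^-$. For distinct $i,l\ge1$,

$$A_{0i}=\frac{a\bar c_i-s_ib_i}{\sqrt{q_0q_i}},\qquad A_{il}=-\frac{s_lD_{il}+s_i\bar D_{li}}{\sqrt{q_iq_l}}.$$

Moreover,

$$\mathrm{Tr}\{RDJD^*R\}=\frac{|D_{00}|^2-\sum_{i\ge1}|b_i|^2}{q_0}+\sum_{i\ge1}\frac{|c_i|^2-\sum_{l\ge1}|D_{il}|^2}{q_i}.$$

Grouping the variables gives $N=N^{(1)}+N^{(2)}+N^{(3)}+N^{(4)}$, as follows.

By (12), $\sum_{i\ge0}t_i^+t_i^-=x_0^2/q_0-\sum_{i\ge1}x_i^2/q_i$. So the terms in $\tau$ and the $x_i$ are

$$N^{(1)}=\sum_{i\ge0}\big((t_i^+)^2+(t_i^-)^2\big).$$

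By (15), $y_0=-wy_1$. So the terms in the $y_i$ are

$$N^{(2)}=-\frac{2y_0^2}{q_0}+\sum_{i\ge1}\frac{2y_i^2}{q_i}=\frac{2(1-w)y_1^2}{q_1}+\sum_{i\ge2}\frac{2y_i^2}{q_i},$$

where $(1-w)/q_1=w\rho$.

The terms in $b_i,c_i$ are $N^{(3)}=\sum_{i\ge1}N_i^{(3)}$, with

$$N_i^{(3)}=\frac{2\big(|b_i|^2+|c_i|^2-2as_i\Re\{b_ic_i\}\big)}{q_0q_i}=2\chi_i^2+2\omega_i|b_i|^2,$$

$$\chi_i=\frac{|\bar c_i-as_ib_i|}{\sqrt{q_0q_i}},\qquad\omega_i=\frac{1-a^2s_i^2}{q_0q_i}=1+\frac1{q_0}-\frac1{q_i}\ge2.$$

By symmetry in $b_i$ and $c_i$, also $N_i^{(3)}\ge2\omega_i|c_i|^2$. If $q_i\ge2q_0$, then $\omega_i\ge1/(2q_0)$, so

$$|b_i|^2\le q_0N_i^{(3)},\qquad|c_i|^2\le q_0N_i^{(3)}\qquad(q_i\ge2q_0). \tag{20}$$

The remaining terms are

$$N^{(4)}=\sum_{i,l\ge1,\ i\ne l}\left(|A_{il}|^2+\frac{2|D_{il}|^2}{q_i}\right).$$

All four parts are nonnegative.

*2) The first two bounds.* For $i\ge1$, the identity $2\tau=(1+s_i)t_i^++(1-s_i)t_i^-$ gives $\tau^2\le(t_i^+)^2+(t_i^-)^2$. Hence $n\tau^2\le N$.

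Next, $\sum_iA_{ii}^2\le2N^{(1)}$. Since $a\bar c_i-s_ib_i=a(\bar c_i-as_ib_i)+q_0s_ib_i$ and $a^2\le3/2$, the Cauchy–Schwarz inequality gives

$$|A_{0i}|^2\le(a\chi_i+|b_i|)^2\le(a^2+1/\omega_i)(\chi_i^2+\omega_i|b_i|^2)\le N_i^{(3)}.$$

The other entries of the Hermitian matrix $A$ appear in $N^{(4)}$. Thus $\|A\|_F^2\le2N$.

*3) Reduction of the third bound.* Let $D'=D-\tau\Sigma$. Using $\Sigma J\Sigma=J+R^{-2}$, we obtain

$$B=\tau A-\tau^2I+B',\qquad B'=R(D'JD'^*-mJ)R.$$

By Step 2, each of the first two terms has Frobenius norm at most $N$. It remains to choose $m$ so that $\|B'\|_F\le10N$.

The matrix $D'$ differs from $D$ only in that $x_i$ becomes $x_i'=x_i-\tau s_i$. As $|x_i'|=q_i|t_i^+-t_i^-|/2$,

$$\sum_{i\ge0}(x_i'/q_i)^2\le N^{(1)}/2. \tag{21}$$

*4) The case $w\le1/2$.* Take $m=0$. We bound $\|RD'\|_F^2=\sum_{i,l}|D'_{il}|^2/q_i$ group by group:

- The $x_i'$ contribute at most $N^{(1)}/2$, by (21).
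- The $y_i$ contribute at most $\frac32N^{(2)}$, because $y_0^2/q_0+y_1^2/q_1=(1+w)y_1^2/q_1$.
- The $b_i,c_i$ contribute at most $\frac32N^{(3)}$, because (20) now holds for all $i\ge1$.
- The other entries contribute at most $N^{(4)}/2$.

Therefore $\|B'\|_F\le\|RD'\|_F^2\le\frac32N$.

*5) The case $w>1/2$.* Now $q_1<2q_0$ and $q_0\rho<1/2$. Take $m=y_0^2-|b_1|^2$, and write $D'=S+T$, where $S$ vanishes outside its leading $2\times2$ block

$$\begin{bmatrix}jy_0&b_1\\ \bar b_1&-jy_0\end{bmatrix}.$$

Direct multiplication gives $SJS^*-mJ=\mathrm{diag}(0,0,m,\dots,m)$. We have $\rho y_0^2\le\rho y_1^2\le N^{(2)}$. Since $\omega_1=1+\rho$, also $\rho|b_1|^2\le N^{(3)}$. Hence

$$\|R(SJS^*-mJ)R\|_F\le\rho|m|\le N,\qquad\|RS\|_F^2\le\frac{2N}{q_0\rho}. \tag{22}$$

The leading block of $T$ has the entries

$$T_{00}=x_0',\qquad T_{01}=0,\qquad T_{10}=c_1-\bar b_1,\qquad T_{11}=x_1'+jq_0\rho y_1.$$

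The last formula uses $y_0+y_1=(1-w)y_1$; this is where the particular weight in (15) matters. By (21), $x_0'^2+x_1'^2\le2q_0^2N^{(1)}$. Also, $(q_0\rho y_1)^2\le q_0^2\rho N^{(2)}$. Since $(1-as_1)^2\le1-a^2s_1^2=q_0q_1\omega_1$,

$$|T_{10}|^2\le2q_0q_1\chi_1^2+2(1-as_1)^2|b_1|^2\le q_0q_1N_1^{(3)}\le2q_0^2N^{(3)}.$$

Adding these estimates and dividing by $q_0$, we get

$$\sum_{i,l\le1}\frac{|T_{il}|^2}{q_i}\le2q_0\rho N\le N. \tag{23}$$

Outside the leading block, the estimates of Step 4 still apply and contribute at most $\frac32N$. So

$$\|RTJT^*R\|_F\le\|RT\|_F^2\le3N. \tag{24}$$

The mixed term $SJT^*$ involves only columns $0$ and $1$ of $T$. For $i\ge2$, the formula for $A_{i1}$ gives $s_1|D_{i1}|\le\sqrt{q_1q_i}\,|A_{i1}|+s_i|D_{1i}|$. By the Cauchy–Schwarz inequality and $q_i+s_i^2=1$,

$$|D_{i1}|^2=s_1^2|D_{i1}|^2+q_1|D_{i1}|^2\le q_1\left(|A_{i1}|^2+\frac{|D_{1i}|^2}{q_1}+\frac{|D_{i1}|^2}{q_i}\right).$$

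Thus $\sum_{i\ge2}|D_{i1}|^2\le2q_0N^{(4)}$. By (20), $\sum_{i\ge2}|c_i|^2\le q_0N^{(3)}$. Using $1/q_i\le\rho$ for $i\ge2$, together with (23), we find

$$\sum_{i\ge0}\frac{|T_{i0}|^2+|T_{i1}|^2}{q_i}\le4q_0\rho N.$$

With (22), this yields $\|RSJT^*R\|_F\le\sqrt8\,N\le3N$. The same bound holds for the adjoint term. Adding (22) and (24), we conclude that $\|B'\|_F\le N+3N+6N=10N$. ∎

## Appendix B: Proof of Theorem 2

In Steps 1–5, the weights $\alpha,\beta>0$ are arbitrary.

*1) The local model.* For a centered $p$, define the affine *slice*

$$\mathcal A_p=\{(X',\lambda'):\ \Im L_k(F_k(X'))=0\ \ \forall k\}.$$

It contains $p$. Map a direction $\xi$ to the point $p[\xi]\in\mathcal A_p$ with

$$X'=X+\Delta X,\qquad\lambda_k'=\lambda_k\big((1+\tau_k)^2+m_k(D_k)\big).$$

On $\|\xi\|_p\le r$ we have $|\tau_k|<1$, so this map is a local diffeomorphism into the slice. At $p[\xi]$, the matrix (9) equals

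$$\lambda_kU_kR_k^{-1}(I+Y_k)R_k^{-1}U_k^*,\qquad Y_k=A_k+B_k.$$

If $\|\xi\|_p\le r$, then (16) gives $\|Y_k\|_F\le1.5\sqrt{N_k}<10^{-3}$, so $p[\xi]\in\mathcal D$. Expanding the logarithm in the eigenvalues of $Y_k$ gives

$$\left|-\log\det(I+Y_k)+\mathrm{Tr}Y_k-\tfrac12\|Y_k\|_F^2\right|\le\frac{\|Y_k\|_F^3}{3(1-\|Y_k\|_F)}\le2N_k^{3/2}.$$

Furthermore,

$$\tfrac12\left|\|Y_k\|_F^2-\|A_k\|_F^2\right|\le12\sqrt2\,N_k^{3/2}+72N_k^2\le18N_k^{3/2}.$$

By (12), $\mathrm{Tr}\{R_kJR_k\}=0$, so $N_k=\|A_k\|_F^2-2\,\mathrm{Tr}B_k$. Summing over the users and adding the exact expansion of $\Pi$, we obtain, for $\|\xi\|_p\le r$,

$$\left|\Psi(p[\xi])-\Psi(p)-\ell(\xi)-\tfrac12\|\xi\|_p^2\right|\le20\|\xi\|_p^3\le0.01\|\xi\|_p^2. \tag{25}$$

The barrier part of $\ell$ satisfies, for every direction,

$$\Big|\sum_k\mathrm{Tr}A_k\Big|^2\le K(n+1)\sum_k\|A_k\|_F^2\le\nu\|\xi\|_p^2. \tag{26}$$

*2) Slices are transversal to the phase rotations.* The rotations $(g_l,z_l)\mapsto e^{j\varphi_l}(g_l,z_l)$ preserve $\mathcal D$ and $\Psi$.

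*Lemma 3:* At every $p'\in\mathcal A_p\cap\mathcal D$, the $K$ infinitesimal rotations span a complement of the tangent space of $\mathcal A_p$. Consequently, a critical point of $\Psi$ on $\mathcal A_p\cap\mathcal D$ is a critical point of $\Psi$ on $\mathcal D$.

*Proof:* Let $\Omega=\{F':F'JF'^*\succ\lambda J\text{ for some }\lambda>0\}$. This set is preserved by $J$-unitary factors on either side. It is also preserved when columns $1,\dots,n$ are multiplied by scalars of modulus at most one.

For $F'\in\Omega$, testing with the vector $[1\ \zeta\ 0\cdots0]$ gives

$$|F'_{00}+\zeta F'_{10}|>|F'_{01}+\zeta F'_{11}|,\qquad|\zeta|\le1.$$

The function $(\bar F'_{11}+\zeta\bar F'_{01})/(F'_{00}+\zeta F'_{10})$ is therefore holomorphic on the closed disc and has modulus below one on the circle. The maximum principle gives $|F'_{11}|<|F'_{00}|$. Applying this to $U_k^{-1}F'V_k^{-1}$ shows that $L_k$ has no zero in $\Omega$.

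At $p'$, write $L_k(F_k)=\sum_{l=0}^K\zeta_{kl}$. Here $\zeta_{k0}$ is the contribution of the constant column of (8), and $\zeta_{kl}$, $l\ge1$, is that of the column containing $g_l$. We must have $|\zeta_{kk}|>\sum_{l\ne k}|\zeta_{kl}|$, since otherwise an admissible column scaling would produce a zero of $L_k$. On the slice, $\Im\zeta_{kk}=-\sum_{l\ne k}\Im\zeta_{kl}$. By the triangle inequality in the plane,

$$(\Re\zeta_{kk})^2>\Big(\sum_{l\ne k}|\zeta_{kl}|\Big)^2-\Big(\sum_{l\ne k}|\Im\zeta_{kl}|\Big)^2\ge\Big(\sum_{l\ne k}|\Re\zeta_{kl}|\Big)^2.$$

The derivative of $\Im L_k(F_k)$ with respect to $\varphi_l$ is $\Re\zeta_{kl}$. This $K\times K$ Jacobian is strictly diagonally dominant, hence invertible, which proves the first claim. The second follows because $\Psi$ is constant along rotations. ∎

*3) Critical points of the barrier problem.*

*Lemma 4:* $\Psi$ attains its minimum on $\mathcal D$, and its critical points form a single rotation orbit.

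*Proof:* By the bounds following (9), $\det Q_k$ is at most a polynomial in the norm of $X$, whereas $\Pi$ is a positive definite quadratic form. Also, $\Phi\to\infty$ at every boundary point of $\mathcal D$. So the sublevel sets of $\Psi$ are compact, and the minimum is attained.

Next we show that $\mathcal D$ is connected. For $X\in\mathcal X$, the expression inside the modulus in (7) ranges over a compact convex set that avoids zero. This set lies in an open half-plane bounded by a line through zero. Moving $z_k$ along the inward normal increases the modulus for every $h$ and does not affect the other users. Once all $|z_k|$ are large, $G$ can be shrunk linearly to zero within $\mathcal X$. The set $\{G=0,\ |z_k|>1\ \forall k\}$ is connected, so $\mathcal X$ is connected. The projection $\mathcal D\to\mathcal X$ is open with convex fibers, so $\mathcal D$ is connected too.

A critical point $p$ is centered. By (25), it is a nondegenerate local minimum on $\mathcal A_p$. By Lemma 3, the rotations of a neighborhood of $p$ in the slice cover a neighborhood of its orbit $\mathcal O$. Hence $\mathcal O$ has a compact neighborhood $\mathcal W$ such that $\Psi>\Psi(p)$ and $\nabla\Psi\ne0$ on $\mathcal W\setminus\mathcal O$.

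Consider the flow of $-\nabla\Psi$. A trajectory that enters the open set $\{p'\in\mathcal W:\Psi(p')<\min_{\partial\mathcal W}\Psi\}$ stays there and converges to $\mathcal O$. So every critical orbit has an open basin of attraction. Every trajectory remains in a compact sublevel set and accumulates at a critical point, so it belongs to one of these basins. The basins thus partition the connected set $\mathcal D$ into open sets, and there is only one. ∎

*4) Contraction of the Newton step.* For a centered $p$, let $\delta(p)=\max\{\ell(\xi):\|\xi\|_p\le1\}$.

*Lemma 5:* If $\delta=\delta(p)\le r/4$, then $\Psi(p)\le\min\Psi+1$. The Newton step gives a centered point $p^+\in\mathcal D$ with $\delta(p^+)\le\delta/4$.

*Proof:* By (25), for $s=\|\xi\|_p\le r$,

$$\Psi(p[\xi])-\Psi(p)\ge-\delta s+0.49s^2.$$

The right side is positive at $s=r$, so the minimum over this ball is attained in its interior. By Lemmas 3 and 4, it is the global minimum of $\Psi$. Therefore

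$$\min\Psi\ge\Psi(p)-\delta^2/1.96,$$

which gives the first claim.

The Newton direction has norm $\delta$ and satisfies $\ell(\xi)=-\delta^2$. Centering can only decrease $\Psi$, so (25) gives $\Psi(p^+)\le\Psi(p)-0.49\delta^2$. Hence $\Psi(p^+)-\min\Psi\le0.021\delta^2$.

Now apply (25) at $p^+$, along its own Newton direction, with length $s=\min\{\delta(p^+),r\}$. This decreases $\Psi$ by at least $0.49s^2$, so $0.49s^2\le0.021\delta^2$. It follows that $s\le\delta/4<r$, and thus $\delta(p^+)=s\le\delta/4$. ∎

*5) The optimality gap.* Let $\Pi_*=\inf_{\mathcal X}\Pi$.

*Lemma 6:* If $\Psi(p)\le\min\Psi+1$, then $\Pi(p)\le\Pi_*+2\nu+2$.

*Proof:* For $t>0$, let $p_t$ minimize $t\Pi+\Phi$, with minimum value $\psi(t)$. By Lemma 4, $\pi(t)=\Pi(p_t)$ is well defined.

Fix $t$ and use the coordinates $\xi\mapsto p_t[\xi]$. By (25), the Hessian $H$ of $t\Pi+\Phi$ at $\xi=0$ is the positive definite matrix of the local norm for the weights $t\alpha,t\beta$. For nearby parameters, the implicit function theorem gives a smooth curve of critical points in this slice. They are global minimizers by Lemmas 3 and 4. Differentiating the stationarity condition $t\nabla\Pi+\nabla\Phi=0$ and using (26), we get

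$$-\pi'(t)=\nabla\Pi^TH^{-1}\nabla\Pi=t^{-2}\,\nabla\Phi^TH^{-1}\nabla\Phi\le\nu/t^2.$$

For every $p'\in\mathcal D$ and $t>1$,

$$(t-1)\pi(t)+\psi(1)\le\psi(t)\le t\Pi(p')+\Phi(p').$$

So $\pi(t)\to\Pi_*$ as $t\to\infty$, and integration gives $\pi(t)\le\Pi_*+\nu/t$. Finally,

$$\tfrac12\Pi(p)\le\Psi(p)-\psi(\tfrac12)\le1+\psi(1)-\psi(\tfrac12)\le1+\tfrac12\pi(\tfrac12),$$

and the claim follows. ∎

*6) Following the path.* We show that $\delta\le r/16$ holds at the start and after every iteration.

At the initial point, $Q_k=\mathrm{diag}(1,n,\dots,n)$, so the point lies in $\mathcal D$ and is centered. The terms of $\ell$ in $\Delta z$ cancel, leaving

$$\ell(\xi)=-2\sqrt{n+2}\,\sum_k\frac{\Re\{\hat h_k\Delta g_k\}}{\sigma_k\sqrt{\gamma_k}}.$$

Since $\|\xi\|_p^2\ge2\alpha\|\Delta G\|_F^2$, we get $\delta^2\le2(n+2)K\Gamma/\alpha\le2\nu\Gamma/\alpha=(r/16)^2$.

By Lemma 5, it suffices to show that a change of weights raises $\delta\le r/16$ to some $\delta'\le r/4$. The space of directions does not depend on the weights.

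In line 2 of the algorithm, $\beta=1$. Taking $G=0$ and $|z_k|\downarrow1$ shows that $\Pi_*\le K$. Lemmas 5 and 6 then give $\alpha\|G\|_F^2\le K+2\nu+2\le3\nu$. The new weight $\alpha'$ satisfies $0\le\alpha-\alpha'\le\theta\alpha'$. The squared norm decreases by a factor of at most $1+\theta$, and $\ell$ changes by $-2(\alpha-\alpha')\Re\,\mathrm{Tr}\{G^*\Delta G\}$. Hence

$$\delta'\le\sqrt{1+\theta}\,\delta+\theta\sqrt{2\alpha'}\,\|G\|_F\le r/8+\theta\sqrt{6\nu}\le r/4.$$

In line 3, the norm does not decrease, and the new linear form is $(1+\theta)\ell+\theta\sum_k\mathrm{Tr}A_k$. By (26),

$$\delta'\le(1+\theta)\delta+\theta\sqrt\nu\le r/4.$$

Over the two loops, $\alpha$ changes by factors $O(\nu\kappa^2/\eta^2)$ and $O(\nu\kappa^2/\eta^3)$, respectively. Since $1/\theta=O(\sqrt\nu)$, the bound (19) follows.

*7) The output.* At termination, $\beta=\Lambda\alpha$ and $\alpha\ge12\nu\Gamma/\eta$. If $G_0$ is feasible for (3), then $(tG_0,0)\in\mathcal X$ for all $t>1$. So $\Pi_*\le\alpha P_{\rm opt}$, and Lemmas 5 and 6 give

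$$\|G\|_F^2+\Lambda\|z\|^2\le P_{\rm opt}+\frac{3\nu}\alpha\le P_{\rm opt}+\frac\eta{4\Gamma}. \tag{27}$$

A report that $P_{\rm opt}>\bar P$ is therefore correct.

If no report is made, then $\Gamma\|G\|_F^2+\Gamma\Lambda\|z\|^2\le\kappa$. For every $h\in\mathcal H_k$, this gives

$$1+I_k(h)\le2\kappa,\qquad|z_k|^2\le\frac{\eta^2}{128\kappa},\qquad2|z_k|\sqrt{1+I_k(h)}\le\frac\eta4.$$

By (7),

$$\frac{|hg_k|^2}{\sigma_k^2\gamma_k}\ge\left(\sqrt{1+I_k(h)}-|z_k|\right)^2\ge I_k(h)+1-\frac\eta4.$$

Dividing by $1-\eta/4$ shows that $\hat G$ is feasible for (3).

Every feasible precoder has $|\hat h_kg_k|^2\ge\gamma_k\sigma_k^2$, so $P_{\rm opt}\ge1/\Gamma$. Together with (27), this yields

$$\|\hat G\|_F^2\le\frac{1+\eta/4}{1-\eta/4}\,P_{\rm opt}\le(1+\eta)P_{\rm opt}.\qquad∎$$
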